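# Optimal rates for the minimum norm common element of a monotone inclusion and a fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, let $A$ be inverse strongly monotone, $B$ maximal monotone and $S$ nonexpansive, and suppose that some zero of $A+B$ is fixed by $S$. We insert two weights into the projection-free algorithms of Yao, Liou and Yao for the common solution of least norm, and retain strong convergence. Under an error bound with exponents $1/p$ and $1/q$ for the two residuals ($p,q\ge1$), parameters chosen from $p$ and $q$ give the error $O(n^{-1/(2(p+q-1))})$. In $\ell^2$, no deterministic or randomized method that evaluates $A$, $S$ and resolvents of $B$ has a better worst-case order. For $p\ne q$, the unweighted algorithm has a strictly worse worst-case order. A variant that uses neither $p$ nor $q$ loses only a logarithmic factor. We apply the results to equilibrium problems.

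*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 65J15.

*Key words and phrases.* Maximal monotone operator, nonexpansive mapping, minimum norm, error bound, optimal rate.

## 1. Introduction

When a problem has many solutions, as constrained inverse problems often do, it is customary to select the one of least norm. We consider this selection under the following standing hypothesis.

**(H)** $C$ is a closed convex subset of a real Hilbert space $H$, $A:C\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone with $\operatorname{dom}B\subset C$, $S:C\to C$ is nonexpansive, and
$$\Omega:=F(S)\cap(A+B)^{-1}0\ne\emptyset .$$

The point sought is $\tilde x=P_\Omega(0)$. The anchored method of Takahashi, Takahashi and Toyoda [14] finds it when $0\in C$. Yao, Liou and Yao removed this restriction, without projecting onto $C$, by placing the regularization inside the resolvent $J^B_\lambda=(I+\lambda B)^{-1}$.

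**Theorem 1.1** ([17, Theorem 3.2]). *Assume (H). Let $x_1\in C$ and*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SJ^B_{\lambda_n}\big((1-\alpha_n)x_n-\lambda_nAx_n\big),\tag{1.1}$$
*where $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. If $\lambda_n/(1-\alpha_n)\in[a,b]\subset(0,2\alpha)$ and $\lambda_{n+1}-\lambda_n\to0$, then $x_n\to\tilde x$ strongly.*

**Remark 1.2.** This theorem gives no estimate of $\|x_n-\tilde x\|$. Related regularized splitting methods were developed in [4, 5]. The rates of asymptotic regularity and metastability in [6, 7] do not bound the distance to $\tilde x$ either.

**Remark 1.3.** Distance estimates usually rest on an error bound. Fix $\lambda\in(0,2\alpha)$ and $R>0$ with $R\ge\|\tilde x\|$, and put
$$r_1(x)=\|x-Sx\|,\qquad r_2(x)=\|x-J^B_\lambda(x-\lambda Ax)\|,\qquad D=\{x\in C:\|x-\tilde x\|\le R\}.$$
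For $p,q\ge1$ and $\kappa>0$, consider the condition
$$\operatorname{dist}(x,\Omega)\le\kappa\big(r_1(x)^{1/p}+r_2(x)^{1/q}\big),\qquad x\in D.\tag{1.2}$$
It holds, for example, if $F(S)$ and $(A+B)^{-1}0$ have their own Hölder error bounds on $D$, with exponents $1/p$ and $1/q$, and form a boundedly linearly regular pair [2]. The two exponents then come from unrelated operators and need not agree.

**Remark 1.4.** The closest result known to us is due to Barros, Guigues, Behling and Santos [1]. For Halpern iterations on an intersection of convex sets in Euclidean space with Hölder exponent $\gamma$, they obtain the norm error $O(n^{-\gamma/(4-2\gamma)})$. Single-exponent estimates for weighted families of mappings appear in [18]. To express (1.2) with a single exponent one takes $\gamma=1/\max\{p,q\}$, and the order in [1] becomes
$$n^{-1/(2(2\max\{p,q\}-1))}.\tag{1.3}$$

We improve on (1.3) by letting the two operators act with different strengths. Write $S_\sigma=(1-\sigma)I+\sigma S$. We study the implicit scheme
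$$x_t=S_\sigma\Big((1-\tau)x_t+\tau J^B_\lambda\big((1-t)x_t-\lambda Ax_t\big)\Big)\tag{1.4}$$
and the explicit scheme
$$\begin{aligned}
y_n&=(1-\tau_n)x_n+\tau_nJ^B_{\lambda_n}\big((1-\alpha_n)x_n-\lambda_nAx_n\big),\\
x_{n+1}&=\beta_nx_n+(1-\beta_n)S_{\sigma_n}y_n .
\end{aligned}\tag{1.5}$$
With both weights equal to $1$, these are the schemes of [17]. The weights require no extra evaluation and no projection. We prove the following.

- Under (H) alone, (1.4) satisfies an error estimate governed by the *product* of two residual tolerances (Theorem 3.1). Also, (1.5) converges under conditions that include those of Theorem 1.1 (Theorem 3.2).
- Under (1.2), parameters depending on $p$ and $q$ give $\|x_n-\tilde x\|=O(n^{-1/(2(p+q-1))})$ (Theorem 3.3). This equals (1.3) when $p=q$ and is polynomially smaller otherwise.
- If $p$ and $q$ are unknown, this order is attained up to a logarithmic factor (Theorem 3.4).
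- In the worst case under (1.2), algorithm (1.1) with $\lambda_n\le2\alpha$ cannot beat (1.3), even in $\mathbb R^3$ (Theorem 3.5). In $\ell^2$, no method that evaluates $A$, $S$ and resolvents of $B$ can beat our order (Theorem 3.6).

The lower bounds concern a class of problems with fixed constants. The hard problem depends on the number of evaluations allowed and, in Theorem 3.6, on the method.

Several ingredients have precedents. Theorem 3.2 uses the subsequence technique of Maingé [10]. Sulaver [13] proved strong convergence of a related scheme with vanishing relaxations under a similar ratio condition. The mechanism behind Theorem 3.5, a small rotation followed by a projection, also appears in [13, Example 5.2]. Different weights for different discrepancy terms are used in variational regularization [8]. Theorem 3.6 follows the method of Nemirovski and Yudin [11], in which coordinates are revealed one at a time. Its operator is a nonlinear relative of the shifts used for residual lower bounds in [12].

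## 2. Preliminaries

A mapping is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ denotes the fixed point set of $T$. The assumption on $A$ means that $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for $x,y\in C$. Each resolvent maps $H$ nonexpansively into $\operatorname{dom}B$, and for $\lambda,\mu>0$,
$$J^B_\lambda x=J^B_\mu\Big(\frac\mu\lambda x+\Big(1-\frac\mu\lambda\Big)J^B_\lambda x\Big).\tag{2.1}$$
Moreover, $F(J_\mu^B(I-\mu A))=(A+B)^{-1}0$.

**Lemma 2.1** (see [3]). *The mapping $I-\mu A$ is nonexpansive for $0\le\mu\le2\alpha$. If $T:C\to C$ is nonexpansive, then $F(T)$ is closed and convex, and it contains every weak cluster point of a sequence $\{x_n\}\subset C$ with $\|x_n-Tx_n\|\to0$.*

**Lemma 2.2** ([16]). *Let $E_n\ge0$ and $E_{n+1}\le(1-\gamma_n)E_n+\gamma_n\delta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $E_n\to0$.*

We keep $\lambda$, $R$, $D$, $r_1$ and $r_2$ as in Remark 1.3, and put
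$$\nu=1-\frac{\lambda}{2\alpha}\in(0,1),\qquad g(x)=\langle\tilde x,\tilde x-x\rangle .$$
Since $\tilde x=P_\Omega(0)$, we have $g\le0$ on $\Omega$. This gives the first of the relations
$$g(x)\le R\operatorname{dist}(x,\Omega),\qquad \langle x,x-\tilde x\rangle=\|x-\tilde x\|^2-g(x),\tag{2.2}$$
and the second follows by expansion.

**Lemma 2.3.** *Let $\{x_n\}\subset C$ be bounded and let $\lambda_n\ge a$, where $a\in(0,2\alpha)$. If $r_1(x_n)\to0$ and $\|x_n-J^B_{\lambda_n}(x_n-\lambda_nAx_n)\|\to0$, then $\limsup g(x_n)\le0$.*

*Proof.* Put $u_n=J^B_{\lambda_n}(x_n-\lambda_nAx_n)$. By (2.1),
$$u_n=J^B_a\big(x_n-aAx_n+(1-a/\lambda_n)(u_n-x_n)\big).$$
Hence $\|x_n-J_a^B(x_n-aAx_n)\|\le2\|x_n-u_n\|\to0$. By Lemma 2.1, all weak cluster points of $\{x_n\}$ lie in $\Omega$, where the weakly continuous function $g$ is nonpositive. □

**Definition 2.4.** Let $0<\varepsilon\le R$. A pair $(\rho_1,\rho_2)$ with $0<\rho_1,\rho_2\le\varepsilon^2/R$ is *$\varepsilon$-admissible* if
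$$x\in D,\quad r_1(x)\le\rho_1,\quad r_2(x)\le\rho_2\quad\Longrightarrow\quad g(x)\le\varepsilon^2 .$$

This is a weak, two-residual version of a modulus of regularity [9]. It imposes no assumption beyond (H): by Lemma 2.3, an admissible pair exists for every $\varepsilon\in(0,R]$. Decreasing either entry preserves admissibility.

**Lemma 2.5.** *Let $\sigma,\tau\in(0,1]$ and $t\in(0,\nu]$. For $x\in C$ put*
$$u=J^B_\lambda\big((1-t)x-\lambda Ax\big),\qquad e=x-u,\qquad V_{\sigma,\tau,t}\,x=S_\sigma(x-\tau e).$$
*Then $V_{\sigma,\tau,t}:C\to C$ is a contraction with constant $1-\tau t$, and*
$$\|V_{\sigma,\tau,t}\,x-\tilde x\|\le(1-\tau t)\|x-\tilde x\|+\tau t\|\tilde x\|,\tag{2.3}$$
$$\langle e,x-\tilde x\rangle\ge t\langle x,u-\tilde x\rangle+\frac{1+\nu}2\|e\|^2 .\tag{2.4}$$

*Proof.* As $\lambda/(1-t)\le2\alpha$, the mapping $(1-t)I-\lambda A$ is $(1-t)$-Lipschitz. Since $u\in C$, the first assertion follows. Comparing $u$ with $\tilde x=J_\lambda^B(\tilde x-\lambda A\tilde x)$ gives $\|u-\tilde x\|\le(1-t)\|x-\tilde x\|+t\|\tilde x\|$, and hence (2.3).

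Next, $\lambda^{-1}(e-tx)-Ax\in Bu$ and $-A\tilde x\in B\tilde x$. By monotonicity,
$$\langle e,u-\tilde x\rangle\ge t\langle x,u-\tilde x\rangle+\lambda\langle Ax-A\tilde x,u-\tilde x\rangle .$$
The last inner product is at least $\alpha\|Ax-A\tilde x\|^2-\|Ax-A\tilde x\|\|e\|\ge-\|e\|^2/(4\alpha)$. Adding $\|e\|^2$ to both sides yields (2.4). □

The last lemma is a discrete form of the monotonicity argument for Skorokhod's reflection problem (compare [15]).

**Lemma 2.6.** *For $v\in\mathbb R^m$ put $U_0=0$, $U_i=\max\{U_{i-1},v_i\}$ and $\omega_i=U_i-U_{i-1}$. If $\Delta$ denotes the difference between the values at two vectors $v$ and $v'$, then*
$$\sum_{i=1}^m\Delta\omega_i\,\Delta v_i\ge\frac12(\Delta U_m)^2+\frac12\sum_{i=1}^m(\Delta\omega_i)^2 .$$

*Proof.* The numbers $\omega_i$ and $U_i-v_i$ are nonnegative and have product zero, and the same holds for $v'$. Therefore $\Delta\omega_i(\Delta U_i-\Delta v_i)\le0$, and
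$$\Delta\omega_i\,\Delta v_i\ge\Delta\omega_i\,\Delta U_i=\tfrac12\big((\Delta U_i)^2-(\Delta U_{i-1})^2+(\Delta\omega_i)^2\big).$$
Now sum over $i$. □

## 3. Main results

We begin with the implicit scheme, from which all the upper bounds will follow.

**Theorem 3.1.** *Assume (H), and let $\sigma,\tau\in(0,1]$ with $\max\{\sigma,\tau\}=1$. For $t\in(0,\nu]$, equation (1.4) has a unique solution $x_t\in C$, and $x_t\to\tilde x$ strongly as $t\to0+$. If $(\rho_1,\rho_2)$ is $\varepsilon$-admissible and*
$$\frac\tau\sigma=\frac{\rho_1}{\rho_2},\qquad 0<\tau t\le\frac{\nu\rho_1\rho_2}{16\,\varepsilon^2},\tag{3.1}$$
*then $g(x_t)\le\varepsilon^2$ and $\|x_t-\tilde x\|\le2\varepsilon$.*

*Proof.* Equation (1.4) says that $x_t$ is the fixed point of the contraction $V_{\sigma,\tau,t}$. By (2.3), $x_t\in D$, so $\|x_t\|\le2R$ and $g(x_t)\le R^2$. Since $\|V_{\sigma,\tau,t}x-V_{\sigma,\tau,t'}x\|\le\tau|t-t'|\|x\|$, we get $\|x_t-x_{t'}\|\le2R|t-t'|/t$. Thus $x_t$ is continuous in $t$.

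Let $u$ and $e$ be as in Lemma 2.5 with $x=x_t$, and put $y=x_t-\tau e$, $\theta=\tau/\sigma$ and $h=\sigma t$. The equation $x_t=S_\sigma y$ gives the balance relation
$$y-Sy=-\theta e .$$
We have $\|x_t-Sx_t\|\le\|x_t-Sy\|+\|y-x_t\|=\|y-Sy\|$. Together with the nonexpansiveness of the resolvent, this gives
$$r_1(x_t)\le\theta\|e\|,\qquad r_2(x_t)\le\|e\|+2Rt .\tag{3.2}$$

From $\|Sy-\tilde x\|\le\|y-\tilde x\|$ we obtain $\langle y-Sy,y-\tilde x\rangle\ge\frac12\|y-Sy\|^2$. By the balance relation, this reads $\langle e,x_t-\tilde x\rangle\le(\tau-\theta/2)\|e\|^2$. Combining it with (2.4), we find
$$\tfrac12(1+\nu-2\tau+\theta)\|e\|^2\le t\langle x_t,\tilde x-u\rangle .$$
Both for $\tau=1$ and for $\sigma=1$ we have $1+\nu-2\tau+\theta\ge\nu/\sigma$. Hence
$$\frac\nu{2h}\|e\|^2+\langle x_t,x_t-\tilde x\rangle\le\langle x_t,e\rangle\le\frac\nu{4h}\|e\|^2+\frac h\nu\|x_t\|^2 .$$
By (2.2),
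$$\frac\nu{4h}\|e\|^2+\|x_t-\tilde x\|^2\le g(x_t)+\frac h\nu\|x_t\|^2 .\tag{3.3}$$
As $t\to0+$, this shows that $e\to0$. Then (3.2) and Lemma 2.3 give $\limsup g(x_t)\le0$, and (3.3) gives $x_t\to\tilde x$.

Now let $\theta=\rho_1/\rho_2$, and define $t^*$ by $\tau t^*=\nu\rho_1\rho_2/(16\varepsilon^2)$. Let $0<t\le t^*$. Since $t=\max\{h,\tau t\}$ and $\rho_i\le\varepsilon^2/R\le R$, we have
$$h\le\frac{\nu\rho_2^2}{16\varepsilon^2},\qquad t\le\frac{\nu\rho_2}{16R}<\nu,\qquad \frac h\nu\|x_t\|^2\le\frac{\varepsilon^2}4 .\tag{3.4}$$
Suppose that $g(x_t)\le2\varepsilon^2$. Then (3.3) and (3.4) yield $\|e\|^2\le9h\varepsilon^2/\nu\le\frac9{16}\rho_2^2$. By (3.2), $r_1(x_t)\le\frac34\rho_1$ and $r_2(x_t)\le\frac78\rho_2$. Admissibility now gives $g(x_t)\le\varepsilon^2$.

Thus the continuous function $t\mapsto g(x_t)$ takes no value in $(\varepsilon^2,2\varepsilon^2]$ on $(0,t^*]$. It tends to $0$ as $t\to0+$, so it is at most $\varepsilon^2$ on that whole interval. Finally, (3.3) and (3.4) give $\|x_t-\tilde x\|^2\le\frac54\varepsilon^2$. □

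**Theorem 3.2.** *Assume (H). Let $x_1\in C$ and let $\{x_n\}$ be given by (1.5), where $\alpha_n,\beta_n\in(0,1)$, $\sigma_n,\tau_n\in(0,1]$ and*

(i) *$\alpha_n\to0$, $\sum\tau_n\alpha_n=\infty$ and $\tau_n\alpha_n/\sigma_n\to0$;*

(ii) *$0<\liminf\beta_n\le\limsup\beta_n<1$;*

(iii) *$\lambda_n\in[a,b]\subset(0,2\alpha)$.*

*Then $x_n\to\tilde x$ strongly.*

*Proof.* Put $\nu_0=1-b/(2\alpha)$. After discarding finitely many terms, we may assume $\alpha_n\le\min\{\nu_0,\frac12\}$. Apply Lemma 2.5 with $\lambda_n,\alpha_n,x_n$ in place of $\lambda,t,x$, and call the resulting vector $e_n$. By (2.3), $\|x_{n+1}-\tilde x\|\le\max\{\|x_n-\tilde x\|,\|\tilde x\|\}$. So $\{x_n\}$ is bounded, and so is $\{e_n\}$.

Put $E_n=\|x_n-\tilde x\|^2$. Expanding $y_n=x_n-\tau_ne_n$ and using (2.4) and (2.2), we get
$$\|y_n-\tilde x\|^2\le(1-2\tau_n\alpha_n)E_n+2\tau_n\alpha_n\big(g(x_n)+\langle x_n,e_n\rangle\big)-\nu_0\tau_n\|e_n\|^2 .$$
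Apply the identity $\|(1-c)v+cw\|^2=(1-c)\|v\|^2+c\|w\|^2-c(1-c)\|v-w\|^2$ with $c=\sigma_n$ and then with $c=1-\beta_n$. This gives $E_{n+1}\le(1-\gamma_n)E_n+\gamma_n\delta_n$, where
$$\gamma_n=2(1-\beta_n)\tau_n\alpha_n,\qquad \delta_n=g(x_n)+\langle x_n,e_n\rangle-\frac{Q_n}{2\tau_n\alpha_n},$$
$$Q_n=\nu_0\tau_n\|e_n\|^2+\sigma_n(1-\sigma_n)\|y_n-Sy_n\|^2+\beta_n\|x_n-S_{\sigma_n}y_n\|^2 .$$
By Lemma 2.2 it suffices to prove $\limsup\delta_n\le0$.

Suppose that $\delta_n\ge\delta>0$ along a subsequence, and work along it. Then $Q_n=O(\tau_n\alpha_n)$, so $e_n\to0$. The relation
$$\sigma_n(y_n-Sy_n)=(x_n-S_{\sigma_n}y_n)-\tau_ne_n$$
and (ii) give $\sigma_n^2\|y_n-Sy_n\|^2=O(\tau_n\alpha_n)$. Adding the middle term of $Q_n$, we obtain $\|y_n-Sy_n\|^2=O(\tau_n\alpha_n/\sigma_n)\to0$. Since $x_n-y_n\to0$, it follows that $r_1(x_n)\to0$. Also,
$$\|x_n-J^B_{\lambda_n}(x_n-\lambda_nAx_n)\|\le\|e_n\|+\alpha_n\|x_n\|\to0 .$$
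Lemma 2.3 yields $\limsup\delta_n\le0$ along the subsequence, a contradiction. □

The case $\sigma_n=\tau_n=1$ contains Theorem 1.1 and does not require $\lambda_{n+1}-\lambda_n\to0$. We now choose the weights to obtain our main estimate.

**Theorem 3.3.** *Assume (H) and (1.2), and let $x_1\in C$ with $\|x_1\|\le R$. For $k\ge0$ put $d_k=2^{-k/(p+q-1)}$. For $2^k\le n<2^{k+1}$, take in (1.5)*
$$\begin{gathered}
\sigma_n=\min\{1,d_k^{\,q-p}\},\qquad\tau_n=\min\{1,d_k^{\,p-q}\},\\
\alpha_n=\min\{\nu,2^{-k}/\tau_n\},\qquad\beta_n=\tfrac12,\qquad\lambda_n=\lambda .
\end{gathered}\tag{3.5}$$
*Then there is a constant $c$, depending only on $p,q,\kappa,R$ and $\nu$, such that*
$$\|x_n-\tilde x\|\le c\,n^{-\frac1{2(p+q-1)}},\qquad n\ge1 .$$
*If (1.2) is dropped, the sequence still converges strongly to $\tilde x$.*

*Proof.* On the $k$th block, both $2^{-k}/\tau_n$ and $2^{-k}/\sigma_n$ are at most $d_k$. In particular, $\tau_n\alpha_n=2^{-k}$ once $d_k\le\nu$. So Theorem 3.2 applies and proves the last assertion. By (2.3), $\|x_n-\tilde x\|\le2R$ for all $n$.

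Put
$$\Lambda=R\max\{1,2\kappa\},\qquad L=\max\{1,32\Lambda/\nu\},\qquad\varepsilon_k^2=\Lambda Ld_k .$$
Choose $k_0$ so that $\varepsilon_k\le R$ and $d_k\le\nu$ for $k\ge k_0$. For such $k$ let $\rho_1=Ld_k^p$ and $\rho_2=Ld_k^q$. Both are at most $\varepsilon_k^2/R$. If $x\in D$ and $r_i(x)\le\rho_i$ for $i=1,2$, then (2.2) and (1.2) give
$$g(x)\le R\kappa(L^{1/p}+L^{1/q})d_k\le\varepsilon_k^2 .$$
Thus $(\rho_1,\rho_2)$ is $\varepsilon_k$-admissible. Moreover, $\tau_n/\sigma_n=\rho_1/\rho_2$ and
$$2^{-k}\le\frac{\nu L2^{-k}}{32\Lambda}=\frac{\nu\rho_1\rho_2}{32\,\varepsilon_k^2}.\tag{3.6}$$

The mapping $V_{\sigma_n,\tau_n,\alpha_n}$ is the same throughout the block. By Theorem 3.1, its fixed point $w_k$ satisfies $\|w_k-\tilde x\|\le2\varepsilon_k$. Each of the $2^k$ steps in the block multiplies the distance to $w_k$ by at most $1-2^{-k-1}$. With $b_k=\|x_{2^k}-\tilde x\|$, we conclude that
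$$\|x_n-\tilde x\|\le b_k+4\varepsilon_k\quad(2^k\le n<2^{k+1}),\qquad b_{k+1}\le\exp(-\tfrac12)\,b_k+4\varepsilon_k .$$
Since $\varepsilon_k\le\sqrt2\,\varepsilon_{k+1}$ and $\sqrt2\exp(-\frac12)<0.9$,
$$\frac{b_{k+1}}{\varepsilon_{k+1}}\le0.9\,\frac{b_k}{\varepsilon_k}+6 .$$
Hence $b_k/\varepsilon_k\le\max\{60,2R/\varepsilon_{k_0}\}$ for $k\ge k_0$. As $2^{-k}<2/n$ on the block, the estimate follows for $n\ge2^{k_0}$. Enlarging $c$ covers the remaining $n$. □

The choice (3.5) uses $p$ and $q$, but not $\kappa$ or $R$. The next procedure uses no information about regularity. It tries several ratios of the weights and keeps the candidate with the *largest* corrected norm.

**Theorem 3.4.** *Assume (H), and let $x_1\in C$ with $\|x_1\|\le R$. For integers $k\ge1$ and $|j|\le k$, let $z_{k,j}$ be the result of $\lceil k2^k/\nu\rceil$ applications of $V_{\sigma,\tau,t}$ to $x_1$, where*
$$\sigma=\min\{1,2^{-j}\},\qquad\tau=\min\{1,2^j\},\qquad t=\nu2^{-k}/\tau .$$
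*Let $z_k$ be one of the $z_{k,j}$ that maximizes $(1-2^{1-k-j})\|z_{k,j}\|^2$. Then $z_k\to\tilde x$ strongly, and for every $\varepsilon$-admissible pair $(\rho_1,\rho_2)$,*
$$\|z_k-\tilde x\|\le2\varepsilon\qquad\text{whenever}\qquad 2^k\ge\frac{32\,\varepsilon^2}{\rho_1\rho_2}.\tag{3.7}$$
*If (1.2) holds for some $p,q,\kappa$, then the last $z_k$ completed within $N$ evaluations has error $O\big((N^{-1}\log^2N)^{1/(2(p+q-1))}\big)$.*

*Proof.* Let $k$ satisfy the condition in (3.7). Then $2^{-k}\le\varepsilon^2/(32R^2)$. For each $j$ we have $t\le\nu$, so the corresponding mapping has a fixed point $w_j$. By Lemma 2.5, $\|w_j\|\le2R$, $\|z_{k,j}\|\le3R$ and $\|z_{k,j}-w_j\|\le3R\exp(-k)\le3R2^{-k}$. Therefore
$$\|z_{k,j}-w_j\|\le\frac\varepsilon{10},\qquad\big|\|z_{k,j}\|^2-\|w_j\|^2\big|\le15R^22^{-k}\le\frac{\varepsilon^2}2 .\tag{3.8}$$

Here $h=\sigma t=\nu2^{-k-j}$. Put
$$G_j=\|\tilde x\|^2-(1-2^{1-k-j})\|w_j\|^2=2g(w_j)-\|w_j-\tilde x\|^2+\frac{2h}\nu\|w_j\|^2 .$$
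By (3.3), $\|w_j-\tilde x\|^2\le G_j$ for every $j$.

Since $\rho_1,\rho_2\le\varepsilon$, we have $2^{-k}\le\rho_1/\rho_2\le2^k$. Choose $i$ with $|i|\le k$ and $2^i\le\rho_1/\rho_2<2^{i+1}$. The pair $(2^i\rho_2,\rho_2)$ is $\varepsilon$-admissible, and its product is at least $\rho_1\rho_2/2$. So the parameters of index $i$ satisfy (3.1) for this pair. Theorem 3.1 and (3.4) give $G_i\le\frac52\varepsilon^2$.

Let $j$ be the selected index. All the factors $1-2^{1-k-j}$ lie in $[-1,1]$, so maximality and (3.8) give $G_j\le G_i+\varepsilon^2$. Thus
$$\|z_k-\tilde x\|\le\big(\sqrt{7/2}+1/10\big)\varepsilon<2\varepsilon .$$
This proves (3.7). Convergence follows because admissible pairs exist for all $\varepsilon\in(0,R]$.

Computing $z_1,\dots,z_k$ takes $O(k^22^k/\nu)$ evaluations. Hence the last index completed within $N$ evaluations satisfies $2^{-k}=O(N^{-1}\log^2N)$. Under (1.2), inequalities (3.6) and (3.7) give $\|z_k-\tilde x\|\le2\varepsilon_k$ for $k\ge k_0$, which is the asserted rate. □

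We turn to lower bounds. Let $\mathcal P(p,q)$ be the class of problems satisfying (H) and (1.2) with
$$C=H,\qquad\alpha=\lambda=1,\qquad\|\tilde x\|\le R=2,\qquad\kappa=5 .$$
The constant in Theorem 3.3 is uniform on this class.

Both constructions start from a closed convex set $K$ and a $1$-inverse strongly monotone mapping $M:H\to H$. With $N_K$ denoting the normal cone operator, we set
$$(A,B,S)=\begin{cases}(M,\,0,\,P_K)&\text{if }q\ge p,\\ (0,\,N_K,\,I-M)&\text{if }q<p.\end{cases}\tag{3.9}$$
Write $p^+=\max\{p,q\}$, $p^-=\min\{p,q\}$ and $r_K(x)=\operatorname{dist}(x,K)$. In both cases $\Omega=K\cap M^{-1}0$, and (1.2) becomes
$$\operatorname{dist}(x,\Omega)\le5\big(\|Mx\|^{1/p^+}+r_K(x)^{1/p^-}\big),\qquad x\in D.\tag{3.10}$$
We shall use two elementary facts. On $D$ we have $r_K\le2$, and hence $r_K\le2r_K^{1/p^-}$. Also, $\min\{1,c\}\le c^{1/p^\pm}$ for $c\ge0$.

**Theorem 3.5.** *For all $p,q\ge1$ and every integer $N\ge1$ there is a problem in $\mathcal P(p,q)$, with $H=\mathbb R^3$, that has the following property. For all $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n\in(0,2]$, algorithm (1.1) started at $x_1=(1,0,0)$ satisfies*
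$$\|x_{N+1}-\tilde x\|\ge\tfrac12(4N)^{-\frac1{2(2\max\{p,q\}-1)}} .$$

*Proof.* Put $d=(4N)^{-1/(2p^+-1)}$, $\mu=d^{\,p^+-1}$ and $\mu'=\sqrt{1-\mu^2}$. Take the orthonormal vectors $f=(1,\sqrt d,0)/\sqrt{1+d}$ and $f'=(0,0,1)$. For $x=(s,y,z)$ let $\xi(x)=\langle x,f\rangle-\sqrt{1+d}$, and define
$$K=[1,1+d]\times[0,\sqrt d]\times\{0\},\qquad Mx=\mu(\mu\xi-\mu'z)f+\mu(\mu'\xi+\mu z)f' .$$
For differences between two points, $\langle\Delta M,\Delta x\rangle=\mu^2((\Delta\xi)^2+(\Delta z)^2)=\|\Delta M\|^2$. Also $\|Mx\|=\mu\sqrt{\xi^2+z^2}$. Thus (3.9) defines a problem with $\Omega=\{x\in K:\xi(x)=0\}$. The point $(1,\sqrt d,0)$ lies in $K$ and is the point of the plane $\xi=0$ nearest to the origin. It is therefore $\tilde x$, and $\|\tilde x\|\le2$.

For $x\in K$, replacing $s$ by $1+d-\sqrt d\,y$ gives a point of $\Omega$ at distance $\sqrt{1+d}\,|\xi(x)|\le d$. For $x\in D$, apply this to $P_Kx$ and use $|\xi(P_Kx)|\le\|Mx\|/\mu+r_K(x)$. We obtain
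$$\operatorname{dist}(x,\Omega)\le(1+\sqrt2)\,r_K(x)+\sqrt2\,d\min\{1,\|Mx\|/d^{\,p^+}\},$$
which implies (3.10).

On $K$, the second coordinate of $-Mx$ is at most $\mu^2d^{3/2}$. If $q\ge p$, the algorithm is
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_K\big((1-\alpha_n)x_n-\lambda_nMx_n\big),$$
and its iterates stay in $K$. If $q<p$, it is
$$x_{n+1}=\beta_nx_n+(1-\beta_n)(I-M)P_K\big((1-\alpha_n)x_n\big).$$
In both cases $M$ is evaluated only on $K$. Neither $P_K$ nor multiplication by $1-\alpha_n$ increases the positive part of the second coordinate. So this positive part grows by at most $2\mu^2d^{3/2}$ per step. After $N$ steps it is at most $2Nd^{\,2p^+-1}\sqrt d=\sqrt d/2$, whereas the second coordinate of $\tilde x$ is $\sqrt d$. □

A *method with $N$ queries* successively chooses points $X_1,\dots,X_N\in H$ and numbers $\lambda_1,\dots,\lambda_N>0$. After the $j$th choice it receives $(AX_j,J^B_{\lambda_j}X_j,SX_j)$. It then outputs a point $X_{N+1}$. Each choice, and the output, may be any measurable function of a random seed and of the earlier answers. The method may depend on $p$, $q$ and $N$.

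**Theorem 3.6.** *Let $p,q\ge1$, $N\ge1$ and $H=\ell^2$. For every method with $N$ queries there is a problem in $\mathcal P(p,q)$ on which, with probability at least $1/2$,*
$$\|X_{N+1}-\tilde x\|\ge\tfrac16(2N)^{-\frac1{2(p+q-1)}} .$$

*Proof.* Put
$$m=2N,\quad d=m^{-1/(p+q-1)},\quad\eta=d^{(p+q)/2-1},\quad\mu=d^{|p-q|/2},\quad\zeta=\frac{\eta d}{4m},\quad c_i=\eta d-2i\zeta .$$
Then $\eta,\mu\le1$ and $m\eta^2d=1$. Also $\eta d/2\le c_i\le\eta d-\zeta$ for $1\le i\le m$.

Let $\{f_l\}$ be the standard basis of $\ell^2$, and let $2<l_1<\dots<l_m$ be indices to be chosen later. For $x\in\ell^2$ write $s=\langle x,f_1\rangle$, $z=\langle x,f_2\rangle$ and $y_i=\langle x,f_{l_i}\rangle$. Set
$$v_i(x)=c_i-\eta(s-1)-\mu z-y_i,$$
and form $U_i(x)$ and $\omega_i(x)$ as in Lemma 2.6. Define
$$Mx=-\frac14\sum_{i=1}^m\omega_i(x)\,(\eta f_1+\mu f_2+f_{l_i}),\qquad K=\{x:s\ge1,\ z=0,\ y_i\ge-\zeta\ \ (1\le i\le m)\}.$$

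We first show that (3.9) belongs to $\mathcal P(p,q)$ for every choice of the indices. By Lemma 2.6,
$$\langle\Delta M,\Delta x\rangle=\frac14\sum_i\Delta\omega_i\,\Delta v_i\ge\frac18\Big((\Delta U_m)^2+\sum_i(\Delta\omega_i)^2\Big).$$
Since $\sum_i\omega_i=U_m$, we also have
$$\|\Delta M\|^2=\frac1{16}\Big((\eta^2+\mu^2)(\Delta U_m)^2+\sum_i(\Delta\omega_i)^2\Big).$$
Hence $M$ is $1$-inverse strongly monotone. Moreover $\|Mx\|\ge\mu U_m(x)/4$, and $Mx=0$ exactly when all $v_i(x)\le0$.

The point $x^*=f_1+\sum_ic_if_{l_i}$ lies in $\Omega$. For $x\in\Omega$ we have $y_i-c_i\ge-\eta(s-1)$, and so
$$\langle x^*,x-x^*\rangle=(s-1)+\sum_ic_i(y_i-c_i)\ge(s-1)(1-m\eta^2d)=0 .$$
Thus $\tilde x=x^*$, and $\|\tilde x\|^2\le1+d\le2$.

Let $x\in D$ and $x'=P_Kx$. The projection does not decrease $s$ or any $y_i$, so $v_i(x')\le U_m(x)+\mu r_K(x)$. Also $v_i(x')\le c_i+\zeta\le\eta d$. The point $x'+\eta^{-1}U_m(x')f_1$ belongs to $\Omega$. Using $\mu\eta=d^{\,p^+-1}$ and $\eta/\mu=d^{\,p^--1}$, we obtain
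$$\begin{aligned}
\operatorname{dist}(x,\Omega)&\le r_K(x)+d\min\Big\{1,\frac{4\|Mx\|}{d^{\,p^+}}+\frac{r_K(x)}{d^{\,p^-}}\Big\}\\
&\le4\|Mx\|^{1/p^+}+3\,r_K(x)^{1/p^-}.
\end{aligned}$$
This proves (3.10).

Next we choose the indices. The answer to a query at $X$ is determined by $X$, $MX$ and $P_KX$. Define $M_j$ and $K_j$ like $M$ and $K$, keeping only the terms and constraints with $i\le j$. Simulate the method, answering its $j$th query with $M_j$ and $K_j$. In this simulation the random point $X_j$ depends only on the seed and on $l_1,\dots,l_{j-1}$.

The coordinates of every element of $\ell^2$ tend to zero. By dominated convergence, we can therefore choose deterministic indices $l_1,\dots,l_m$ successively so that
$$\mathbb P\big(|\langle X_j,f_{l_i}\rangle|>\zeta\ \text{ for some }j\le\min\{i,N+1\}\big)\le\frac1{2m},\qquad 1\le i\le m .$$
With probability at least $1/2$, we then have $|y_i(X_j)|\le\zeta$ whenever $j\le N+1$ and $j\le i\le m$.

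On this event, for $j\le N$ and $i>j$,
$$v_i(X_j)-v_j(X_j)=-2(i-j)\zeta-y_i(X_j)+y_j(X_j)\le0 .$$
So $\omega_i(X_j)=0$ for $i>j$, which means $MX_j=M_jX_j$. Also $P_KX_j=P_{K_j}X_j$, because $y_i(X_j)\ge-\zeta$ for $i>j$. By induction on $j$, the simulation coincides with the actual run on this event.

Finally, on the same event, $c_i-y_i(X_{N+1})\ge\eta d/4$ for the $N$ indices $i>N$. Therefore
$$\|X_{N+1}-\tilde x\|^2\ge\frac{N\eta^2d^2}{16}=\frac d{32},$$
and the assertion follows. □

**Remark 3.7.** A step of (1.5) takes three queries. Theorems 3.3 and 3.6 thus identify $N^{-1/(2(p+q-1))}$ as the exact order of the best worst-case error on $\mathcal P(p,q)$ in $\ell^2$. For $p=1$ and $q=2$ this order is $N^{-1/4}$, while (1.1) cannot improve on $N^{-1/6}$. Even under a linear error bound ($p=q=1$), the order $N^{-1/2}$ cannot be improved.

The quantity $\varepsilon^2/(\rho_1\rho_2)$ in (3.7) is also unavoidable. Let $d\le1/5$ and $\rho_1,\rho_2\in(0,d]$ be such that $d/(\rho_1\rho_2)=2N$ for an integer $N$, and write $\rho_1=d^p$, $\rho_2=d^q$. For the problem just constructed, this pair is $\varepsilon$-admissible with $\varepsilon^2=20d$. Yet $N=\varepsilon^2/(40\rho_1\rho_2)$ queries leave an error of at least $\varepsilon/26$ with probability at least $1/2$.

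Taking $S=I$ and $p=1$ in Theorem 3.3 gives an estimate for the inclusion alone.

**Corollary 3.8.** *Assume (H) with $S=I$, and suppose that $\operatorname{dist}(x,(A+B)^{-1}0)\le\kappa\,r_2(x)^{1/q}$ on $D$ for some $q\ge1$. Let $x_1\in C$ with $\|x_1\|\le R$, put $\alpha_n=\min\{\nu,2^{-\lfloor\log_2n\rfloor}\}$, and let*
$$x_{n+1}=\tfrac12x_n+\tfrac12J^B_\lambda\big((1-\alpha_n)x_n-\lambda Ax_n\big).$$
*Then $\|x_n-P_{(A+B)^{-1}0}(0)\|=O(n^{-1/(2q)})$.*

## 4. Applications

Let $C\subset H$ be nonempty, closed and convex. The equilibrium problem for $G:C\times C\to\mathbb R$ has the solution set
$$EP(G)=\{x\in C:G(x,y)\ge0\text{ for all }y\in C\}.$$
We make the usual assumptions, for all $x,y,z\in C$:

- (E1) $G(x,x)=0$;
- (E2) $G(x,y)+G(y,x)\le0$;
- (E3) $\limsup_{t\downarrow0}G(x+t(z-x),y)\le G(x,y)$;
- (E4) $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 4.1** ([14]; see also [17, Lemmas 4.1–4.3]). *Under (E1)–(E4) there is a maximal monotone operator $A_G$ with $\operatorname{dom}A_G\subset C$ and $A_G^{-1}0=EP(G)$. For $\lambda>0$, its resolvent $T_\lambda$ sends $x\in H$ to the unique $z\in C$ such that $G(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$.*

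**Theorem 4.2.** *Let $G$ satisfy (E1)–(E4), let $S:C\to C$ be nonexpansive, and suppose that $\Omega=F(S)\cap EP(G)\ne\emptyset$. Fix $\lambda>0$, $p,q\ge1$ and $x_1\in C$. With $\sigma_n,\tau_n,\alpha_n$ given by (3.5) for $\nu=\frac12$, let*
$$x_{n+1}=\tfrac12x_n+\tfrac12S_{\sigma_n}\Big((1-\tau_n)x_n+\tau_nT_\lambda\big((1-\alpha_n)x_n\big)\Big).$$
*Then $x_n\to\tilde x=P_\Omega(0)$ strongly. Suppose in addition that, for some $\kappa>0$ and some positive $R\ge\max\{\|x_1\|,\|\tilde x\|\}$,*
$$\operatorname{dist}(x,\Omega)\le\kappa\big(\|x-Sx\|^{1/p}+\|x-T_\lambda x\|^{1/q}\big)\qquad(x\in C,\ \|x-\tilde x\|\le R).$$
*Then $\|x_n-\tilde x\|=O(n^{-1/(2(p+q-1))})$.*

*Proof.* Apply Theorem 3.3 with $B=A_G$ and $A=0$. The zero mapping is $\alpha$-inverse strongly monotone with $\alpha=\lambda$, and this choice gives $\nu=\frac12$. □

**Remark 4.3.** With the same $A$ and $B$, Theorem 3.4 applies when the exponents are unknown. It converges strongly whenever $F(S)\cap EP(G)\neq\emptyset$. Under the error bound above, it attains the order of Theorem 4.2 up to a logarithmic factor.
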